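# A Short Proof of Global Convergence for a Three-Term Hestenes-Stiefel Type Projection Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Abubakar *et al.* introduced a derivative-free Hestenes-Stiefel type method for operator equations with convex constraints. They showed that the residual norms have limit inferior zero when the operator is monotone and Lipschitz continuous and a solution exists. This article gives a short, self-contained proof for the same algorithm, assumptions and parameter ranges. The key observation is that, for purely algebraic reasons, the search direction is never longer than a fixed multiple of the residual. It follows that each iteration lowers the squared distance to any solution by at least a fixed multiple of the squared residual norm. The proof needs no boundedness argument, subsequence or contradiction, and it shows that the residual norms are square-summable.

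**INDEX TERMS** Monotone equations, hyperplane projection, three-term direction, trust region property, global convergence.

## I. INTRODUCTION

Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $G:\mathbb{R}^n\to\mathbb{R}^n$ be monotone and Lipschitz continuous. This article concerns the equation

$$G(v)=0,\qquad v\in\Omega, \tag{1}$$

which is assumed to have a solution.

Many derivative-free methods for (1) combine a conjugate gradient type direction with the hyperplane projection of Solodov and Svaiter [1]. For instance, Abubakar *et al.* [2] adapted the three-term Hestenes-Stiefel direction of Baluch *et al.* [3]. Their main result [2, Theorem 9] is that the iterates satisfy $\liminf_{t\to\infty}\|G(v^{(t)})\|=0$. The proof bounds five sequences: the iterates, the trial points, the values of $G$ at each of these, and the directions. It then shows that the trial displacements tend to zero, and contradicts this by means of an iteration-dependent step size estimate.

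General analyses of projection methods are also available. Ou and Li [4] and Jin *et al.* [5] treat descent directions that satisfy the *trust region property* $\|d^{(t)}\|\le K\|G(v^{(t)})\|$. The global convergence proof in [5] still passes through boundedness and vanishing displacements, and ends with a subsequence argument by contradiction. Hamiss *et al.* [6] also base their proofs on vanishing displacements. Closest to the present argument are the rate analyses. Jin *et al.* [5, Lemma 4.3 and Theorem 4.2] insert a uniform step size bound into the projection inequality once convergence is known. Kimiaei *et al.* [7] obtain a best-iterate residual rate $O(t^{-1/2})$ for unconstrained equations, using an angle safeguard and a rescaling of the direction.

These rate analyses require a direction comparable in length to the residual, and this is often arranged by design. For example, Yin *et al.* [8] place a safeguard proportional to $\|d^{(t-1)}\|\|y^{(t-1)}\|$ in the denominator of their parameters, where $y^{(t-1)}$ is the difference of consecutive residuals. The method of [2] has no such explicit safeguard, and the upper bound proved there is only $\|d^{(t)}\|\le M_0$.

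We show that the safeguard is already present implicitly. The denominator in [2] has two terms: one controls the previous residual and the other controls the current residual, so their sum controls $y^{(t-1)}$. This gives the trust region property with no assumption on $G$. A single one-step estimate then proves $\sum_t\|G(v^{(t)})\|^2<\infty$, and no qualitative convergence argument is needed. To our knowledge, this observation about the direction of [2] and the resulting proof of its main theorem are new. The line search and projection estimates are standard [1], [5], and are proved here in full.

## II. ALGORITHM

This section recalls the method of [2]. Write $G^{(t)}:=G(v^{(t)})$ and fix $\gamma>0$. The direction is $d^{(0)}:=-G^{(0)}$ and, for $t\ge1$,

$$d^{(t)}:=-G^{(t)}+\frac{\langle G^{(t)},y^{(t-1)}\rangle\, d^{(t-1)}-\langle G^{(t)},d^{(t-1)}\rangle\, y^{(t-1)}}{\Delta^{(t)}}, \tag{2}$$

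where

$$\begin{aligned}
\Delta^{(t)}&:=\langle d^{(t-1)},x^{(t-1)}\rangle+\gamma\|G^{(t)}\|\|d^{(t-1)}\|,\\
y^{(t-1)}&:=G^{(t)}-G^{(t-1)},\\
x^{(t-1)}&:=y^{(t-1)}+\left(1+\max\left\{0,-\frac{\langle d^{(t-1)},y^{(t-1)}\rangle}{\|d^{(t-1)}\|^2}\right\}\right)d^{(t-1)}.
\end{aligned} \tag{3}$$

Let $P_\Omega$ denote the Euclidean projection onto $\Omega$. It is nonexpansive and fixes the points of $\Omega$, so

$$\|P_\Omega(v)-z\|\le\|v-z\|\qquad\text{for all } v\in\mathbb{R}^n,\ z\in\Omega. \tag{4}$$

**Algorithm 1** ([2])

**Step 0.** Take $v^{(0)}\in\Omega$, $\sigma,\mu,\gamma>0$, $\lambda\in(0,2)$, $\rho\in(0,1)$ and $Tol\ge0$. Put $t:=0$.

**Step 1.** Stop if $\|G^{(t)}\|\le Tol$.

**Step 2.** Form the direction $d^{(t)}$ defined above.

**Step 3.** Let $\alpha^{(t)}$ be the first $\alpha$ in the list $\mu,\mu\rho,\mu\rho^2,\dots$ for which

$$-\langle G(v^{(t)}+\alpha d^{(t)}),d^{(t)}\rangle\ge\sigma\alpha\|d^{(t)}\|^2. \tag{5}$$

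**Step 4.** Put $w^{(t+1)}:=v^{(t)}+\alpha^{(t)}d^{(t)}$. Stop if $w^{(t+1)}\in\Omega$ and $\|G(w^{(t+1)})\|\le Tol$. Otherwise put

$$v^{(t+1)}:=P_\Omega\big[v^{(t)}-\lambda\zeta^{(t)}G(w^{(t+1)})\big],\qquad \zeta^{(t)}:=\frac{\langle G(w^{(t+1)}),v^{(t)}-w^{(t+1)}\rangle}{\|G(w^{(t+1)})\|^2}. \tag{6}$$

**Step 5.** Increase $t$ by one and return to Step 1.

*Remark 1:* Two misprints are corrected above, in agreement with the proofs in [2]. Its equation (7) has $y^{(t)}$ for $y^{(t-1)}$, and its equation (14) has $F$ for $G$. We also allow $Tol=0$, which covers the infinite sequences to which [2, Theorem 9] refers.

## III. CONVERGENCE ANALYSIS

The hypotheses are those of [2].

(*A*1) $\langle G(v)-G(z),v-z\rangle\ge0$ for all $v,z\in\mathbb{R}^n$.

(*A*2) For some $L>0$, $\|G(v)-G(z)\|\le L\|v-z\|$ for all $v,z\in\mathbb{R}^n$.

(*A*3) Problem (1) has a solution.

The fourth assumption in [2], that $G^{(t)}$ vanishes only at a solution, is automatic because $v^{(t)}\in\Omega$. Step 1 ensures that $G^{(t)}\ne0$ whenever a direction is computed.

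*Lemma 2:* Put $m:=\min\{1,\gamma\}$ and $K:=1+2/m$. For any nonzero vectors $G^{(0)},\dots,G^{(t)}$, the direction $d^{(t)}$ is well defined and

$$\langle G^{(t)},d^{(t)}\rangle=-\|G^{(t)}\|^2,\qquad \|G^{(t)}\|\le\|d^{(t)}\|\le K\|G^{(t)}\|. \tag{7}$$

*Proof:* The case $t=0$ is clear. Let $t\ge1$ and write $d,x,y$ for $d^{(t-1)},x^{(t-1)},y^{(t-1)}$. By induction, $\|d\|\ge\|G^{(t-1)}\|>0$. By (3), $\langle d,x\rangle=\|d\|^2+\max\{\langle d,y\rangle,0\}\ge\|d\|^2$. Therefore

$$\Delta^{(t)}\ \ge\ \|d\|\left(\|G^{(t-1)}\|+\gamma\|G^{(t)}\|\right)\ \ge\ m\|d\|\|y\|, \tag{8}$$

and the middle expression is positive.

The numerator in (2) is orthogonal to $G^{(t)}$. This gives the identity in (7) and, by the Cauchy-Schwarz inequality, the lower bound. The numerator has norm at most $2\|G^{(t)}\|\|d\|\|y\|$, which by (8) is at most $(2/m)\|G^{(t)}\|\Delta^{(t)}$. This gives the upper bound. ■

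The identity in (7) is the familiar cancellation of Zhang *et al.* [9] and also appears in [2]. The new step is (8).

*Theorem 3:* Assume (*A*1)–(*A*3), let $\tilde v$ be any solution of (1), and put

$$a:=\min\left\{\mu,\frac{\rho}{(L+\sigma)K^2}\right\},\qquad c:=\lambda(2-\lambda)\left(\frac{\sigma a^2}{1+L\mu}\right)^2>0.$$

Then Algorithm 1 is well defined, and every update (6) satisfies

$$\|v^{(t+1)}-\tilde v\|^2\le\|v^{(t)}-\tilde v\|^2-c\,\|G^{(t)}\|^2. \tag{9}$$

Consequently, if the sequence of iterates is infinite, then

$$\sum_{t=0}^{\infty}\|G^{(t)}\|^2\le\frac{\|v^{(0)}-\tilde v\|^2}{c},\qquad\text{and so}\qquad\lim_{t\to\infty}\|G^{(t)}\|=0. \tag{10}$$

*Proof:* Write $v,d,w,\zeta$ for $v^{(t)},d^{(t)},w^{(t+1)},\zeta^{(t)}$. For every $\alpha>0$, (*A*2) and (7) give

$$-\langle G(v+\alpha d),d\rangle\ge\|G(v)\|^2-L\alpha\|d\|^2\ge(K^{-2}-L\alpha)\|d\|^2 .$$

Thus every trial step $\alpha\le1/((L+\sigma)K^2)$ passes (5). The search starts at $\mu$ and shrinks by the factor $\rho$, so it ends with $a\le\alpha^{(t)}\le\mu$. Using (5) for the first estimate below, and (*A*2) and (7) for the second, we get

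$$\langle G(w),v-w\rangle\ge\sigma a^2\|d\|^2>0,\qquad \|G(w)\|\le\|G(v)\|+L\mu\|d\|\le(1+L\mu)\|d\|.$$

In particular $G(w)\neq0$ and $\zeta>0$. Dividing these estimates and using $\|d\|\ge\|G(v)\|$ yields

$$\zeta\|G(w)\|\ge\frac{\sigma a^2}{1+L\mu}\,\|G(v)\|. \tag{11}$$

Since $G(\tilde v)=0$, (*A*1) gives $\langle G(w),v-\tilde v\rangle\ge\langle G(w),v-w\rangle=\zeta\|G(w)\|^2$. Hence, by (4),

$$\begin{aligned}
\|v^{(t+1)}-\tilde v\|^2&\le\|v-\tilde v\|^2-2\lambda\zeta\langle G(w),v-\tilde v\rangle+\lambda^2\zeta^2\|G(w)\|^2\\
&\le\|v-\tilde v\|^2-\lambda(2-\lambda)\,\zeta^2\|G(w)\|^2 .
\end{aligned}$$

Inserting (11) proves (9), and summing (9) over $t$ proves (10). ■

Theorem 3 contains [2, Theorem 9], whose proof is therefore complete. Inequality (9) also has two consequences that are not stated in [2].

*Corollary 4:* Assume (*A*1)–(*A*3), and let $\tilde v$ be a solution of (1).

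(i) If $Tol>0$, Algorithm 1 stops after at most $\|v^{(0)}-\tilde v\|^2/(c\,Tol^2)$ updates.

(ii) If the sequence of iterates is infinite, it converges to a solution of (1).

*Proof:* Each update has $\|G^{(t)}\|>Tol$, so summing (9) gives (i). For (ii), inequality (9) shows that the iterates are bounded, so they have a cluster point $\bar v\in\Omega$. By (10) and continuity, $G(\bar v)=0$. Applying (9) with $\tilde v=\bar v$ shows that $\|v^{(t)}-\bar v\|$ is nonincreasing. It tends to zero along a subsequence, and hence tends to zero. ■

*Remark 5:* The simplification comes from keeping both terms of $\Delta^{(t)}$. The estimate in [2, Lemma 8] discards $\langle d^{(t-1)},x^{(t-1)}\rangle$ and obtains $\|d^{(t)}\|\le\|G^{(t)}\|+2\|y^{(t-1)}\|/\gamma$. The remaining term $\|y^{(t-1)}\|$ is then controlled through the boundedness of the iterates, which ties the direction estimate to the whole trajectory. With (8), every quantity in an iteration is compared directly with the current residual. The five boundedness statements, the limit $\alpha^{(t)}\|d^{(t)}\|\to0$ and the final contradiction all become unnecessary.

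*Remark 6:* The proof of Theorem 3 uses no compactness, so it holds unchanged in a real Hilbert space. It uses monotonicity only through the inequality $\langle G(w),w-\tilde v\rangle\ge0$. It does rely on (*A*2), which is a hypothesis of [2, Theorem 9]. The longer compactness argument in [5] is designed to avoid that hypothesis in $\mathbb{R}^n$.

## IV. CONCLUSION

The direction of Abubakar *et al.* [2] has the trust region property for every $\gamma>0$, whatever the operator and the line search. For a solvable problem with a monotone and Lipschitz continuous operator, this reduces their convergence theorem to the one-step inequality (9). The same inequality gives square-summable residuals, convergence of the iterates in $\mathbb{R}^n$, and termination within $O(Tol^{-2})$ iterations.
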